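# Tight Conditional Bounds for Logic-Based Argumentation with Small Knowledge-Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logic-based argumentation, a claim is backed by a minimal consistent subset of a knowledge-base that entails it. Mahmood, Meier, and Schmidt showed that, over Schaefer languages, the existence of such a support (ARG) and the relevance of a formula (ARG-Rel) are fixed-parameter tractable in the size of the knowledge-base. Their algorithm tries every subset. We ask how much of this search can be avoided.

Assuming the Strong Exponential Time Hypothesis, we determine the optimal base of the running time of both problems for every Schaefer language. Measured in the number of formulas, the base of an intractable case is either 2 or the extremal growth rate of the number of maximal independent sets in hypergraphs of a certain rank. Infinitely many values occur, the least being $3^{1/3}$. Measured in the number of variables, it is 2, 3, or 4.

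For every non-Schaefer language and every fixed number $k$ of formulas, we locate the problems exactly in the Boolean hierarchy. If the language is neither 0-valid nor 1-valid, ARG is complete for level $2^{k+1}-2$ and ARG-Rel for level $2^k$.

## 1 Introduction

Logic-based argumentation [2] draws conclusions from a knowledge-base $\Delta$ that may be inconsistent. An *argument* is a pair $(\Phi,\alpha)$ whose *support* $\Phi$ is consistent, entails the *claim* $\alpha$, and has no proper subset that entails it. The problem ARG asks whether $\Delta$ contains a support for $\alpha$. ARG-Rel asks for one that contains a given $\psi\in\Delta$, and ARG-Check asks whether a given pair is an argument.

Creignou, Egly, and Schmidt [6] classified these problems for all Boolean constraint languages. Mahmood, Meier, and Schmidt [15] added parameters, among them the size of $\Delta$. For Schaefer languages they obtain fixed-parameter tractability by testing all $2^{|\Delta|}$ candidate supports. Sometimes far fewer tests suffice.

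**Example 1.** Three reports each blame a different part of a machine, and only that part. They read $x\land\neg y\land\neg z$, $\neg x\land y\land\neg z$, and $\neg x\land\neg y\land z$. Such reports on $k/3$ machines form a knowledge-base with $2^k$ subsets. Only $3^{k/3}$ of them are maximal consistent, and ARG needs to inspect only these.

This raises our question: *how much of the exhaustive search through a small knowledge-base is necessary?* For Schaefer languages a single test is cheap, so we measure running time. For the other languages a single test is already hard, so we count calls to a SAT oracle.

**Contributions.** Write $k=|\Delta|$ and $n=|\mathrm{Vars}(\Delta)|$. Let $\mu_h$ be the least number such that every hypergraph with $v$ vertices and edges of size at most $h$ has at most $\mu_h^v$ maximal independent sets.

1. For every Schaefer language, we determine the optimal base of the running time in $k$ and in $n$ (Table 1, Theorems 10 and 17). The upper bounds are unconditional. The lower bounds assume the Strong Exponential Time Hypothesis (SETH). They match without requiring the numerical value of $\mu_h$.
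2. For every non-Schaefer language and every fixed number of formulas, we prove each of the three problems complete for a level of the Boolean hierarchy (Theorem 14). Unless the polynomial hierarchy collapses, this gives the exact number of SAT calls needed in polynomial time. For instance, if the language is neither 0-valid nor 1-valid, ARG needs as many parallel calls as the naive algorithm that asks two questions about each nonempty subset.
3. For every language, the three problems and the implication problem are fixed-parameter tractable in the number of variables of the premises (Theorem 17).

| Schaefer language | ARG, $k$ | ARG-Rel, $k$ | ARG, $n$ | ARG-Rel, $n$ |
|---|---|---|---|---|
| $\varepsilon$-valid, strict | P | P | P | P |
| $\varepsilon$-valid, not strict | P | 2 | P | 2 |
| not $\varepsilon$-valid, strict of width $w$ | $\mu_{w+1}$ | $\mu_{w+1}$ | 2 | 2 |
| not $\varepsilon$-valid, not strict, equational | 2 | 2 | 2 | 3 |
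| all others | 2 | 2 | 2 | 4 |

*Table 1. Optimal bases under SETH. The entries P are from [6]. The language classes are defined in Section 2.1.*

**Related Work.** The closest work is [15], whose arXiv version we refer to throughout. It treats the number of formulas, the number of variables, and the encoding length as equivalent parameters. Since one formula can be arbitrarily long, the first has to be separated from the other two. By Theorem 14, the para-coNP upper bounds stated there for ARG and ARG-Rel do not hold in general for the number of formulas, unless NP = coNP. For the other two measures, Theorem 17 improves them to FPT.

Lagerkvist, Maizia, and Schmidt [11, 12] study when exhaustive search can be beaten for abduction. Porschen and Speckenmeyer [17] solve satisfiability of mixed Horn formulas with base $3^{1/3}$ by listing minimal vertex covers, and our algorithm for strict languages follows the same plan. Parameter-bounded numbers of SAT calls appear in [7].

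We use several known techniques: sparsification [8], vertex-by-vertex generation of maximal independent sets [13], block encodings in SETH reductions [14], and counting mind changes [4]. The use of fresh conjuncts of the claim to force choices is from [6, Prop. 5.1].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $O^*$ hides factors polynomial in the input length. Edges of hypergraphs are nonempty, and the *rank* is the largest size of an edge. A vertex set is *independent* if it contains no edge. An *MIS* is a maximal independent set.

**Parameterized Complexity.** The *base* of a problem in a parameter $\kappa$ is the infimum of all $c\ge1$ for which it has a deterministic $O^*(c^\kappa)$ algorithm. SETH states that for each $c<2$ there is an $\ell$ such that satisfiability of $\ell$-CNFs with $v$ variables has no $O^*(c^v)$ algorithm.

**Proposition 2** (Sparsification [8]). *For all $h$ and $\delta>0$ there is a constant $C$ with the following property. From a hypergraph $H$ of rank at most $h$ on $v$ vertices, one can compute in time $O^*(2^{\delta v})$ at most $2^{\delta v}$ hypergraphs on the same vertices, each of rank at most $h$ and with at most $Cv$ edges, such that a set is independent in $H$ iff it is independent in one of them. Within the same bounds, an $h$-CNF with $v$ variables can be turned into an equivalent disjunction of $h$-CNFs with at most $Cv$ clauses each.*

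The first part is phrased in [8] for hitting sets, the complements of independent sets.

**The Boolean Hierarchy.** A language is in $\mathrm{BH}_m$ if there are NP languages $L_1\supseteq\dots\supseteq L_m$ such that it consists of the words lying in an odd number of them. Thus $\mathrm{BH}_1=\mathrm{NP}$ and $\mathrm{BH}_2=\mathrm{DP}$. Completeness refers to polynomial-time many-one reductions. The next lemma is standard [4].

**Lemma 3.** *If all $A_i,B_i$ are in NP, then $\bigcup_{i=1}^K(A_i\setminus B_i)$ is in $\mathrm{BH}_{2K}$. If $A_1$ contains all words, it is in $\mathrm{coBH}_{2K-1}$.*

*Proof.* Along an increasing chain of bit vectors, each disjunct of $\bigvee_i(a_i\land\neg b_i)$ is true on an interval. Starting from the least vector, the disjunction is false and changes at most $2K$ times. If $a_1$ is fixed to 1, it starts true and changes at most $2K-1$ times.

Let $L_j$ contain a word if some such chain with at least $j$ changes stays below or at the word's membership vector. These languages are nested and in NP. The parity of the largest possible number of changes determines the value at the membership vector, since otherwise appending that vector would add a change. ∎

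**Logic-based Argumentation.** An instance of ARG is positive iff some consistent subset of $\Delta$ entails $\alpha$, and this subset can be taken maximal. For ARG-Rel, call $S\subseteq\Delta\setminus\{\psi\}$ a *witness* if

$$S\not\models\alpha,\qquad S\cup\{\psi\}\text{ is consistent},\qquad S\cup\{\psi\}\models\alpha .$$

The instance is positive iff there is a witness. Indeed, removing $\psi$ from a support containing it leaves a witness. Conversely, if $S$ is a witness, every minimal subset of $S\cup\{\psi\}$ that entails $\alpha$ contains $\psi$.

### 2.1 Schaefer's Framework

As in [6], a *constraint language* $\Gamma$ is a nonempty finite set of Boolean relations, none of them empty or full. A *$\Gamma$-formula* is a conjunction of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$. In $\mathrm{ARG}(\Gamma)$ and its relatives, all input formulas are $\Gamma$-formulas.

By $\langle\Gamma\rangle_{\neq}$ we denote the relations definable by existentially quantified $\Gamma$-formulas without equality. Unless stated otherwise, we use such a definition by dropping its quantifiers and giving it fresh auxiliary variables.

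The language $\Gamma$ is

- *Schaefer* if all its relations are Horn, all are dual-Horn, all are bijunctive, or all are affine;
- *$\varepsilon$-valid* if all contain the all-0 tuple (0-valid) or all contain the all-1 tuple (1-valid);
- *complementive* if all are closed under complementing tuples;
- *equational* if all are conjunctions of literals and equalities;
- *strict* if all are conjunctions of literals and positive clauses, or all are conjunctions of literals and negative clauses.

For Schaefer languages, satisfiability and entailment are in P [18, 19].

The strict languages are the strictly essentially positive and negative ones of [15]. We always argue for the positive kind, as the other is dual. A *prime implicate* of a relation is a minimal clause that it entails. In a strict language, every prime implicate is a literal or a positive clause. The *width* of the language is the largest length of a prime implicate. A strict $\varepsilon$-valid language is definable by positive clauses alone or by negative clauses alone.

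Fix $R\in\Gamma$, of arity $\rho$. A *flag* is an $R$-constraint on $\rho$ distinct variables that are used nowhere else. A consistent set of formulas entails a flag iff some member has it as a conjunct. Hence, for a new flag $g$,

$$(\Delta,\alpha)\mapsto(\Delta\cup\{g\},\ g,\ \alpha\land g) \tag{1}$$

reduces ARG to ARG-Rel. It adds one formula and $\rho$ variables.

### 2.2 Technical Implementation Results

**Proposition 4.**

1. *If $\Gamma$ is not $\varepsilon$-valid, there is a $\Gamma$-formula $\nu(x,y)$ that is equivalent to $x\ne y$ if $\Gamma$ is complementive, and to $x\land\neg y$ otherwise* [6, Lem. 4.6].
2. *If $\Gamma$ is $\varepsilon$-valid and not strict, some $\Gamma$-formula $\eta(x,y,z)$ is equivalent to $(x=y)\land\zeta$, where $\zeta$ is true, $z$, or $\neg z$* [6, Lem. 4.7 and 4.8].
3. *If $\Gamma$ is not strict, equality is in $\langle\Gamma\rangle_{\ne}$* [15].
4. *If $\Gamma$ is not Schaefer, $\langle\Gamma\rangle_{\ne}$ contains every relation that is complementive, 0-valid, and 1-valid* (by item 3 and the lattice of co-clones [3]).

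Strict and equational languages are Horn or dual-Horn, so they cannot define $\ne$. For them, item 1 gives $\nu\equiv x\land\neg y$.

A witness comes with two assignments, a model of $S\cup\{\psi\}$ and a countermodel to $S\models\alpha$. Each variable thus carries two bits. The next definition captures how many of the four combinations a reduction can use. Fix variables $(t,f,p,q)$ and the assignments

$$\sigma_0=(1,0,1,0),\qquad \tau_0=(1,0,0,1).$$

Each pair of bits equals $(\sigma_0(r),\tau_0(r))$ for exactly one $r\in\{t,f,p,q\}$.

**Definition 5.** A *frame of size $d$* consists of $\Gamma$-formulas $\theta,\psi,\beta$ and a $d$-element set $X\subseteq\{t,f,p,q\}$ such that

- (F1) $\theta\land\psi\models\beta$;
- (F2) $\sigma_0$ extends to a model of $\theta\land\psi$, and $\tau_0$ extends to a model of $\theta\land\neg\beta$;
- (F3) for all distinct $r,r'\in X$, either $\theta\land\psi$ or $\theta\land\neg\beta$ entails $r\ne r'$.

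**Lemma 6.** *Suppose $\Gamma$ is not strict. It has a frame of size 2 if it is $\varepsilon$-valid, of size 3 if it is equational and not $\varepsilon$-valid, and of size 4 otherwise.*

*Proof.* *Size 2.* Let $(x,y)=(q,f)$ if $\zeta=\neg z$, and $(x,y)=(p,t)$ otherwise. Take $\theta=\eta(y,y,y)$, $\psi=\beta=\eta(x,y,y)$, and $X=\{x,y\}$. Both $\sigma_0$ and $\tau_0$ satisfy $\theta$. Under $\theta$, the formula $\beta$ says $x=y$. This gives (F1)–(F3).

*Size 3.* Take $\theta=\nu(t,f)$, $\psi=\beta=\nu(p,f)$, and $X=\{t,f,p\}$. On $X$, the formula $\theta\land\psi$ forces $\sigma_0$, and $\theta\land\neg\beta$ forces $\tau_0$.

*Size 4.* Let $X=\{t,f,p,q\}$.

**Case 1.** $\Gamma$ is complementive. Take $\theta=\nu(t,f)\land\nu(p,q)$ and $\psi=\beta=\nu(p,f)$. The models of $\theta\land\psi$ are $\sigma_0$ and its complement. Those of $\theta\land\neg\beta$ are $\tau_0$ and its complement.

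In the remaining cases $\nu\equiv x\land\neg y$, so both constants are in $\langle\Gamma\rangle_{\ne}$. We take $\psi=\nu(p,q)$.

**Case 2.** Some prime implicate of some $R\in\Gamma$ has two literals of the same sign. Fix its other literals to false, and project $R$ onto the coordinates of these two. By primality, the resulting relation $B\in\langle\Gamma\rangle_{\ne}$ contains $01$ and $10$. Take $\theta=\nu(t,f)\land B(p,q)$. If the two literals are positive, then $00\notin B$, and we take $\beta=\nu(p,f)$. Otherwise $11\notin B$, and we take $\beta=\nu(t,q)$.

**Case 3.** All prime implicates are literals or implications. As $\Gamma$ is not equational, some $R\in\Gamma$ has a prime implicate $x\to y$ and does not entail $y\to x$. So $R$ has tuples $m_1,m_2,m_3$ with $(x,y)=00,01,11$, respectively. Since $R$ is closed under $\land$ and $\lor$, we may assume $m_1\le m_2\le m_3$.

Form an $R$-constraint $\beta$ by putting $f,q,p,t$ in the coordinates where $(m_1,m_2,m_3)$ reads $000,001,011,111$, respectively. Take $\theta=\nu(t,f)$. Under $\theta$, the constraint $\beta$ is equivalent to $q\to p$.

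In Cases 2 and 3, (F1) and (F2) hold. Moreover, $\theta\land\psi$ forces $\sigma_0$ and $\theta\land\neg\beta$ forces $\tau_0$, which gives (F3). ∎

When we count variables, we cannot afford fresh auxiliary variables for each equality. The four fixed variables can replace them.

**Lemma 7.** *Suppose $\Gamma$ is not strict. Let $r\in\{t,f,p,q\}$ and let $x$ be a further variable. There is a $\Gamma$-formula $[x=r]$ over $\{x,t,f,p,q\}$ that entails $x=r$ and is satisfied by each of $\sigma_0,\tau_0$ once $x$ is given the value of $r$.*

*Proof.* Let $\exists\bar y\,E(x,x',\bar y)$ define equality. Choose values $\bar a$ for $\bar y$ that satisfy $E$ when $x=x'=\sigma_0(r)$. Choose $\bar b$ likewise for $\tau_0(r)$. In $E$, replace $x'$ by $r$, and replace each $y_i$ by the variable among $t,f,p,q$ whose pair of bits is $(a_i,b_i)$. ∎

### 2.3 The Independent Hitting Set Problem

It is known that $\mu_2=3^{1/3}$ [16]. By [5], we have $1.5848\le\mu_3\le1.6755$ and

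$$\binom{2h-1}{h}^{1/(2h-1)}\le\mu_h<2 .$$

In particular, $\mu_h$ tends to 2 and takes infinitely many values.

**Lemma 8.** *For all $h\ge2$ and $\delta>0$, the MISs of a hypergraph $H$ of rank at most $h$ on $k$ vertices can be listed in time $O^*(4^{\delta k}\mu_h^k)$.*

*Proof.* First suppose that all degrees are at most a constant $D$. Let $M_j$ be the set of MISs of the hypergraph induced on the first $j$ vertices $u_1,\dots,u_j$. Then $|M_j|\le\mu_h^j$.

Given $I\in M_j$, extend $I\setminus\{u_j\}$ to some $J\in M_{j-1}$. For each $u\in J\setminus I$, the set $I\cup\{u\}$ contains an edge through $u$. This edge is not contained in $J$, so it also contains $u_j$. Hence $I$ and $J$ differ only on $u_j$ and its at most $hD$ neighbours. We obtain $M_j$ by trying all such modifications of members of $M_{j-1}$, keeping the MISs, and removing duplicates. The total time is $O^*(\mu_h^k)$.

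In general, apply Proposition 2. Every MIS $I$ of $H$ is an MIS of one of the resulting hypergraphs $H'$. The set $Z$ of vertices of degree above $hC/\delta$ in $H'$ has size at most $\delta k$. For each $Y\subseteq Z$ that is independent in $H'$, define $H'_Y$ on the vertices outside $Z$. Its edges are the sets $e\setminus Z$, where $e$ is an edge of $H'$ with $e\cap Z\subseteq Y$.

Each $H'_Y$ has bounded degree, and $I\setminus Z$ is an MIS of $H'_{I\cap Z}$. So we list the MISs of the at most $4^{\delta k}$ hypergraphs $H'_Y$, add $Y$ to each, and keep those that are MISs of $H$. ∎

The problem $\mathrm{IHS}_h$ asks, given a hypergraph of rank at most $h$ on $k$ vertices and vertex sets $A_1,\dots,A_m$ with $m\ge1$, whether some independent set meets every $A_j$.

**Lemma 9.** *Let $h\ge2$. Under SETH, $\mathrm{IHS}_h$ has no $O^*(c^k)$ algorithm with $1\le c<\mu_h$.*

*Proof.* Some hypergraph $G$ of rank at most $h$ has $s$ vertices and $M>c^s$ MISs. Disjoint unions multiply the number of MISs, so we may assume $M>2c^s$. Then $a=\lfloor\log_2M\rfloor$ satisfies $c^{s/a}<2$. Label the MISs of $G$ by strings in $\{0,1\}^a$, using every string.

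Let $F$ be a nonempty $\ell$-CNF with $v$ variables, padded so that $a$ divides $v$. Split the variables into blocks of size $a$. Let $H$ consist of one copy of $G$ per block, and read labels as assignments to the block.

For a clause $\gamma$, let $V_\gamma$ be the union of the copies whose blocks meet $\gamma$. Call a vertex set *good for $\gamma$* if it contains an MIS of one of these copies whose label makes a literal of $\gamma$ true. This property is closed under supersets and depends only on the intersection with $V_\gamma$. Thus a set is good iff it meets $V_\gamma\setminus B$ for every $B\subseteq V_\gamma$ that is not good. These sets $V_\gamma\setminus B$ are our $A_j$. There are at most $2^{\ell s}$ per clause.

From a model of $F$, choose in each copy an MIS with the matching label. Their union is independent and good for all clauses. Conversely, an independent set that is good for all clauses extends to an MIS of $H$. This MIS contains exactly one MIS of each copy, and their labels satisfy $F$.

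Since $H$ has $sv/a$ vertices, an $O^*(c^k)$ algorithm would decide $F$ in time $O^*((c^{s/a})^v)$. This base is below 2 and does not depend on $\ell$, contradicting SETH. ∎

## 3 Parameter: Number of Formulas

For Schaefer languages that are not $\varepsilon$-valid, the base is governed by how many formulas a minimal inconsistency can involve.

**Theorem 10.** *Let $\Gamma$ be Schaefer and assume SETH. In the parameter $k=|\Delta|$, the following hold.*

1. *If $\Gamma$ is strict of width $w$ and not $\varepsilon$-valid, $\mathrm{ARG}(\Gamma)$ and $\mathrm{ARG\text{-}Rel}(\Gamma)$ have base $\mu_{w+1}$.*
2. *If $\Gamma$ is neither strict nor $\varepsilon$-valid, both have base 2.*
3. *If $\Gamma$ is $\varepsilon$-valid, $\mathrm{ARG}(\Gamma)$ is in P. In this case $\mathrm{ARG\text{-}Rel}(\Gamma)$ is in P if $\Gamma$ is strict, and has base 2 otherwise.*

*The upper bounds do not need SETH.*

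*Proof.* The polynomial cases are [6, Thm. 5.3 and Prop. 7.3]. Testing all subsets gives base at most 2, and Lemma 11 gives the upper bound in (1.). The lower bounds follow from Lemmas 9, 12 and 13, reduction (1), and $\mu_h\to2$. ∎

**Lemma 11.** *If $\Gamma$ is strict of width $w$, both problems have base at most $\mu_{w+1}$ in $k$.*

*Proof.* Write all formulas as conjunctions of negative unit clauses and positive clauses of length at most $w$. Such a CNF is unsatisfiable iff every variable of some positive clause occurs in a negative unit clause. So if $\xi$ is such a CNF and $S\subseteq\Delta$ is inconsistent with $\xi$, then some subset of $S$ of size at most $w+1$ already is.

For ARG, take the inconsistent subsets of $\Delta$ of size at most $w+1$ as edges. The MISs are the maximal consistent subsets. List them by Lemma 8 and test whether one entails $\alpha$.

For ARG-Rel, reject if $\psi$ is unsatisfiable. For each clause $\gamma$ of $\alpha$, define a hypergraph $H_\gamma$ on $\Delta\setminus\{\psi\}$. Its edges are the sets of size at most $w+1$ that are inconsistent with $\psi$ or inconsistent with $\neg\gamma$. As $\neg\gamma$ is a conjunction of literals, the independent sets are exactly the sets consistent with each of $\psi$ and $\neg\gamma$.

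Every witness is independent in some $H_\gamma$, and its independent supersets in $H_\gamma$ are witnesses too. It therefore suffices to test the MISs of all $H_\gamma$. ∎

**Lemma 12.** *Suppose $\Gamma$ is not $\varepsilon$-valid. Let $h=w+1$ if $\Gamma$ is strict of width $w$, and let $h\ge2$ be arbitrary otherwise. Then $\mathrm{IHS}_h$ reduces to $\mathrm{ARG}(\Gamma)$ in polynomial time, with one formula per vertex.*

*Proof.* We first find a minimally inconsistent set of $h$ $\Gamma$-formulas. If $\Gamma$ is strict, take $R(\bar x)$ with a prime implicate of length $w$. Add $w$ formulas, built from $\nu$, that each falsify one of its literals. Primality gives minimality. If $\Gamma$ is not strict, take $\nu(z_1,z_h)$ and the equalities $z_i=z_{i+1}$ for $i<h$. Conjoining members gives minimally inconsistent sets of every size from 1 to $h$.

For each edge $e$, let $(\chi_{e,u})_{u\in e}$ be such a set on fresh variables. Take a flag $g_j$ for each $A_j$. Take also a flag $g'_u$ for each vertex, to keep the formulas distinct. Put

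$$\varphi_u=g'_u\land\bigwedge_{e\ni u}\chi_{e,u}\land\bigwedge_{j:\,u\in A_j}g_j,\qquad \alpha=\bigwedge_jg_j .$$

The set $\{\varphi_u:u\in I\}$ is consistent iff $I$ is independent. In that case, it entails $\alpha$ iff $I$ meets every $A_j$. ∎

**Lemma 13.** *If $\Gamma$ is $\varepsilon$-valid and not strict, every $\mathrm{IHS}_h$ reduces to $\mathrm{ARG\text{-}Rel}(\Gamma)$ in polynomial time, with one formula per vertex and one more.*

*Proof.* Use the frame of size 2 from Lemma 6, with $X=\{x,y\}$. For an edge $e=\{u_1,\dots,u_j\}$, create a path $x=z_0,z_1,\dots,z_j=y$ with fresh inner variables, and put $\chi_{e,u_i}=\eta(z_{i-1},z_i,y)$. Define $\varphi_u$ as in Lemma 12. Add $\psi=\beta$ to the knowledge-base, and let $\alpha=\beta\land\bigwedge_jg_j$.

All sets of $\Gamma$-formulas are consistent. Thus $S=\{\varphi_u:u\in I\}$ is a witness iff $I$ meets every $A_j$ and $S\not\models\beta$.

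If $I$ contains an edge, its path entails $\beta$. Otherwise the equalities in $S$ do not connect $x$ to $y$. Give the component of $x$ the value $\tau_0(x)$ and all other path variables, including $y$, the value $\tau_0(y)$. Satisfy the flags. This is a model of $S$ that violates $\beta$. ∎

We turn to non-Schaefer languages. A subscript $k$ denotes the slice of a problem in which $\Delta$, or $\Phi$ for ARG-Check, has exactly $k$ formulas.

**Theorem 14.** *Suppose $\Gamma$ is not Schaefer, and let $k\ge1$. The slices are complete for the following classes.*

| | $\mathrm{ARG}_k(\Gamma)$ | $\mathrm{ARG\text{-}Rel}_k(\Gamma)$ | $\mathrm{ARG\text{-}Check}_k(\Gamma)$ |
|---|---|---|---|
| not $\varepsilon$-valid | $\mathrm{BH}_{2^{k+1}-2}$ | $\mathrm{BH}_{2^k}$ | DP |
| $\varepsilon$-valid | coNP | $\mathrm{coBH}_{2^k-1}$ | coNP if $k=1$, otherwise DP |

The lower bounds let a separate SAT instance control each subset of $\Delta$. A *trigger* is a triple $(F,T,b)$, where $F$ is a 3-CNF, $T\subseteq[k]$, and $b\in\{0,1\}$. It *covers* $S\subseteq[k]$ if $F$ is satisfiable and $S\subseteq T$.

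**Lemma 15.** *Suppose $\Gamma$ is not Schaefer. From a nonempty list of triggers one can compute, in polynomial time, distinct $\Gamma$-formulas $\varphi_1,\dots,\varphi_k$ and a non-tautological $\Gamma$-formula $\alpha$ such that, for all nonempty $S\subseteq[k]$:*

1. *$\{\varphi_i:i\in S\}\not\models\alpha$ iff a trigger with $b=0$ covers $S$;*
2. *if $\Gamma$ is not $\varepsilon$-valid, $\{\varphi_i:i\in S\}$ is consistent iff some trigger covers $S$.*

*Proof.* Let the triggers be $(F_j,T_j,b_j)$, with the $F_j$ on disjoint variables. With new variables $s_j$ and $y$, put

$$\Theta_i=\Big(\bigvee_js_j\Big)\land\bigwedge_j(s_j\to F_j)\land\bigwedge_{j:\,b_j=1}(s_j\to y)\land\bigwedge_{j:\,i\notin T_j}\neg s_j .$$

A true $s_j$ in a model of $\bigwedge_{i\in S}\Theta_i$ names a trigger that covers $S$. Conversely, a covering trigger yields a model in which only its $s_j$ is true. A model with $y=0$ exists iff such a trigger can be chosen with $b_j=0$. Convert each $\Theta_i$ to 3-CNF using private auxiliary variables.

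For a clause $\gamma$ of length at most 3, consider the relation

> $t=f$, or $\gamma$ holds when each variable $x$ is read as the statement $x=t$.

It is complementive, 0-valid, and 1-valid, so it lies in $\langle\Gamma\rangle_{\ne}$. For a 3-CNF $\Theta$, let $\Theta^*$ be the $\Gamma$-formula obtained by replacing every clause in this way. For either choice of $t\ne f$, the models of $\Theta^*$ encode exactly those of $\Theta$. Let $g_1,\dots,g_k$ be flags.

If $\Gamma$ is not $\varepsilon$-valid, put $\varphi_i=\Theta_i^*\land\nu(t,f)\land g_i$ and $\alpha=\nu(y,f)$. Each $\varphi_i$ forces $t\ne f$, and $\alpha$ then says $y=t$.

If $\Gamma$ is $\varepsilon$-valid, put $\varphi_i=(\Theta_i\land\neg y)^*\land\eta(z,z,z)\land g_i$ and $\alpha=\eta(t,f,z)$. A model of $\varphi_i$ violates $\alpha$ iff $t\ne f$. In both cases the assertions follow. ∎

*Proof of Theorem 14.* **Membership.** Tautological claims can be recognized constraint by constraint, and their only support is empty. So assume that $\alpha$ is not a tautology.

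ARG is the union, over the $2^k-1$ nonempty sets $S\subseteq\Delta$, of the conditions "$S$ is satisfiable and $S\land\neg\alpha$ is not". ARG-Rel is the union, over the $2^{k-1}$ sets $S\subseteq\Delta\setminus\{\psi\}$, of the conditions "both $S\land\neg\alpha$ and $S\land\psi$ are satisfiable, and $S\land\psi\land\neg\alpha$ is not". If $\Gamma$ is $\varepsilon$-valid, the first half of this last condition always holds for $S=\emptyset$. Lemma 3 now gives the three entries that involve BH.

For $\varepsilon$-valid $\Gamma$, both ARG and $\mathrm{ARG\text{-}Check}_1$ are a single entailment test. ARG-Check is always in DP, as consistency and minimality are NP conditions.

**Hardness.** By the definition of $\mathrm{BH}_m$, we may start from 3-CNFs $F_1,\dots,F_m$ of which exactly the first $\lambda$ are satisfiable. We must decide whether $\lambda$ is odd, or for $\mathrm{coBH}_m$ whether it is even. We give triggers for Lemma 15, writing $\top$ for a fixed satisfiable formula.

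List the nonempty subsets of $[k]$ as $T_1,T_2,\dots$ and the subsets of $[k-1]$ as $U_1=\emptyset,U_2,\dots$, both by nondecreasing size. No set is contained in an earlier one of its list. Put $U_i^+=U_i\cup\{k\}$ and $\psi=\varphi_k$. We identify index sets with sets of formulas.

**Case 1.** $\Gamma$ is not $\varepsilon$-valid.

- *ARG.* Let $m=2^{k+1}-2$, and use $(F_{2i-1},T_i,1)$ and $(F_{2i},T_i,0)$. Then $T_i$ is consistent iff $2i-1\le\lambda$, and entails $\alpha$ iff $2i>\lambda$. Some $i$ satisfies both iff $\lambda$ is odd.
- *ARG-Rel.* Let $m=2^k$, and use $(F_{2i-1},U_i^+,1)$, $(F_{2i},U_i^+,0)$, and $(\top,[k-1],0)$. No $U_i$ entails $\alpha$. So $U_i$ is a witness iff $\lambda=2i-1$.
- *ARG-Check.* Use $(F_1,[k],1)$, $(F_2,[k],0)$, and $(\top,T,0)$ for all $T$ of size $k-1$. Then $[k]$ is a support iff $\lambda=1$.

**Case 2.** $\Gamma$ is $\varepsilon$-valid, so all sets are consistent.

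- *ARG and ARG-Check$_1$.* Use $(F_1,[k],0)$. The instance is positive iff $\lambda=0$.
- *ARG-Rel.* Let $m=2^k-1$. Use $(F_{2i-1},U_i^+,0)$ for all $i$, and $(F_{2i-2},U_i,0)$ for $i\ge2$. Then $U_i\not\models\alpha$ iff $2i-2\le\lambda$, also for $i=1$. Further, $U_i^+\models\alpha$ iff $2i-1>\lambda$. So there is a witness iff $\lambda$ is even.
- *ARG-Check for $k\ge2$.* Use $(F_1,[k-1],0)$, $(F_2,[k],0)$, and $(\top,T,0)$ for all $T\ne[k-1]$ of size $k-1$. Again $[k]$ is a support iff $\lambda=1$. ∎

**Corollary 16.** *Suppose $\Gamma$ is not Schaefer and the polynomial hierarchy does not collapse. For fixed $k\ge1$, the least worst-case number of SAT calls made by a polynomial-time algorithm is as follows.*

| Problem | Parallel calls | Adaptive calls |
|---|---|---|
| $\mathrm{ARG}_k(\Gamma)$, not $\varepsilon$-valid | $2^{k+1}-2$ | $k+1$ |
| $\mathrm{ARG\text{-}Rel}_k(\Gamma)$, not $\varepsilon$-valid | $2^k$ | $k+1$ |
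| $\mathrm{ARG\text{-}Rel}_k(\Gamma)$, $\varepsilon$-valid | $2^k-1$ | $k$ |

*Proof.* The languages decidable with $m$ parallel calls include $\mathrm{BH}_m\cup\mathrm{coBH}_m$ and lie in $\mathrm{BH}_{m+1}\cap\mathrm{coBH}_{m+1}$ [10]. Moreover, $j$ adaptive calls decide the same languages as $2^j-1$ parallel ones [1]. So a problem complete for $\mathrm{BH}_m$ or $\mathrm{coBH}_m$ can be solved with $m$ parallel or $\lceil\log_2(m+1)\rceil$ adaptive calls. Fewer calls would give $\mathrm{BH}_m=\mathrm{coBH}_m$, which collapses the polynomial hierarchy [9]. ∎

Under these assumptions, relevance needs fewer parallel calls than existence whenever $k\ge2$ and $\Gamma$ is not $\varepsilon$-valid. The additional formula in reduction (1) is therefore unavoidable.

## 4 Parameter: Number of Variables

In this section $n$ is the number of variables of $\Delta$, or of the premises $\Phi$ for ARG-Check and implication. The claim may have arbitrarily many further variables.

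**Theorem 17.** *In the parameter $n$, the following hold.*

1. *For every $\Gamma$, implication and $\mathrm{ARG\text{-}Check}(\Gamma)$ can be solved in time $O^*(2^n)$, $\mathrm{ARG}(\Gamma)$ in time $O^*(4^n)$, and $\mathrm{ARG\text{-}Rel}(\Gamma)$ in time $O^*(8^n)$.*
2. *Assume SETH and let $\Gamma$ be Schaefer and not $\varepsilon$-valid. Then $\mathrm{ARG}(\Gamma)$ has base 2. The base of $\mathrm{ARG\text{-}Rel}(\Gamma)$ is 2 if $\Gamma$ is strict, 3 if it is equational and not strict, and 4 otherwise.*
3. *Assume SETH and let $\Gamma$ be Schaefer, $\varepsilon$-valid, and not strict. Then $\mathrm{ARG\text{-}Rel}(\Gamma)$ has base 2.*

*The upper bounds do not need SETH.*

*Proof.* Consistency can be tested in time $O^*(2^n)$. So can entailment, by treating each constraint of $\alpha$ separately, since a constraint adds only constantly many variables. This settles implication and ARG-Check. For Schaefer languages both tests take polynomial time. The remaining upper bounds follow from Lemma 18. The lower bounds follow from Lemmas 6 and 19 and reduction (1). ∎

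**Lemma 18.** *ARG can be solved by generating and testing $2^n$ subsets of $\Delta$, and ARG-Rel with $4^n$ subsets. For ARG-Rel, $O^*(3^n)$ subsets suffice if $\Gamma$ is equational, and $O^*(2^n)$ if $\Gamma$ is strict or $\varepsilon$-valid.*

*Proof.* For ARG, take for each assignment the set of formulas that it satisfies.

For ARG-Rel, say that $(\sigma,\tau)$ *certifies* a witness $S$ if $\sigma\models S\land\psi$ and $\tau\models S\land\neg\alpha$. Then

$$S_{\sigma,\tau}=\{\varphi\in\Delta\setminus\{\psi\}:\ \sigma\models\varphi\text{ and }\tau\models\varphi\}$$

contains $S$ and is a witness too. It depends only on the restrictions of $\sigma,\tau$ to $\mathrm{Vars}(\Delta)$, which gives $4^n$ candidates. In the special cases, fewer pairs certify all witnesses.

If $\Gamma$ is $\varepsilon$-valid, take $\sigma$ constant.

If $\Gamma$ is equational, $\tau$ violates some literal or equality $\gamma$ of $\alpha$, whereas $\sigma$ satisfies it. So they differ on exactly one variable of $\gamma$. Hence one of $\sigma\land\tau$ and $\sigma\lor\tau$ agrees with $\tau$ on the variables of $\gamma$. It also satisfies $S$, so it can replace $\tau$. Thus coordinatewise comparable pairs suffice, and there are at most $2\cdot3^n$ of them.

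If $\Gamma$ is strict, use the CNFs from Lemma 11. Let $Z$ and $Z_\psi$ be the sets of variables in the negative unit clauses of $S$ and of $\psi$. Let $\gamma$ be a clause of $\alpha$ that $\tau$ violates, and let $Z_\gamma$ be the set of variables occurring positively in $\gamma$.

Replace $\sigma$ by the assignment that is 0 exactly on $Z\cup Z_\psi$, and $\tau$ by the one that is 0 exactly on $Z\cup Z_\gamma$. This only raises values, respects the relevant negative unit clauses, and keeps $\gamma$ false under $\tau$. The new pair certifies $S$ and is determined by $Z$ and $\gamma$. ∎

**Lemma 19.** *Assume SETH. If $\Gamma$ is not strict and has a frame of size $d\ge2$, then $\mathrm{ARG\text{-}Rel}(\Gamma)$ has base at least $d$ in $n$. If $\Gamma$ is not $\varepsilon$-valid, then $\mathrm{ARG}(\Gamma)$ has base at least 2 in $n$.*

*Proof.* Let $(\theta,\psi,\beta,X)$ be the frame, and suppose ARG-Rel has an $O^*(c^n)$ algorithm with $1\le c<d$. Choose positive integers $a,b$ with $c^b<2^a\le d^b$, and a surjection $X^b\to\{0,1\}^a$. Choose $\delta>0$ such that

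$$c'=2^\delta c^{\,b/a+\rho\delta}<2 .$$

Take an $\ell$-CNF with $v$ variables, padded so that $a$ divides $v$. Apply Proposition 2, and let $F$ be one of the resulting formulas. We may assume that it has a clause.

Split the variables of $F$ into blocks of size $a$, and represent each block by $b$ new variables. Let $W$ be the set of all new variables. Through the surjection, each map $W\to X$ encodes an assignment for $F$, and every assignment is encoded.

Split the clauses of $F$ into at most $\delta v+1$ groups of at most $\lceil C/\delta\rceil$ clauses each. Group $j$ gets a flag $g_j$. The blocks that it meets are represented by a set $W_j\subseteq W$ of constant size. For each $s:W_j\to X$ that encodes an assignment satisfying the group, put

$$\varphi_{j,s}=\theta\land g_j\land\bigwedge_{x\in W_j}[x=s(x)],$$

using Lemma 7. All these formulas share one copy of $\theta$. Let $\Delta$ consist of them and $\psi$, and let $\alpha=\beta\land\bigwedge_jg_j$. The instance has polynomial size, and $n\le(b/a+\rho\delta)v+O(1)$.

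*Claim: $F$ is satisfiable iff there is a witness.*

"⇒". Let $s:W\to X$ encode a model, and let $S$ consist of the formulas $\varphi_{j,s|_{W_j}}$. Extend $\sigma_0$ and $\tau_0$ as in (F2). In both, give each $x\in W$ the value of $s(x)$, and satisfy the flags. This yields models of $S\land\psi$ and of $S\land\neg\alpha$. By (F1), $S\cup\{\psi\}\models\alpha$.

"⇐". A witness $S$ contains some $\varphi_{j,s_j}$ for every $j$, because $S\cup\{\psi\}$ is consistent and entails $g_j$. So $S$ entails $\theta$ and all flags. As $S\not\models\alpha$, the formula $S\land\neg\beta$ is satisfiable, and so is $S\land\psi$. By (F3), $S$ does not entail $r=r'$ for any distinct $r,r'\in X$. Since $S$ entails $x=s_j(x)$ for all $x\in W_j$, the maps $s_j$ agree wherever they overlap. A common extension encodes a model of $F$. This proves the claim.

We can thus decide $\ell$-SAT in time $O^*((c')^v)$. As $c'$ does not depend on $\ell$, this contradicts SETH.

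For ARG, take $d=2$, $X=\{t,f\}$, and $\theta=\nu(t,f)$. Use $\nu(x,f)$ for $[x=t]$ and $\nu(t,x)$ for $[x=f]$, and omit $\psi$ and $\beta$. Under $\theta$, we have $t\ne f$, and these formulas express the indicated equalities. So a set of formulas $\varphi_{j,s}$ is consistent iff their maps agree on overlaps. The rest of the argument is unchanged. ∎

## 5 Conclusion and Outlook

Under SETH, the base 2 of the subset search in [15] is optimal in every intractable Schaefer case except the strict languages. For those, the optimal base is the extremal constant $\mu_{w+1}$. Under the same hypothesis, a faster algorithm for argumentation with literals and positive 2-clauses would therefore prove a better upper bound on $\mu_3$. Outside the Schaefer languages, Theorem 14 gives the exact class of every slice.

We have not determined the bases in the number of variables for non-Schaefer languages. For such a language that is not $\varepsilon$-valid, Lemmas 6 and 19 and Theorem 17 place the base of ARG in $[2,4]$ and that of ARG-Rel in $[4,8]$, under SETH. It would be interesting to know whether the exponentially many entailment tests can share work.
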